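# Robust Hard Thresholding: A Short Proof of the Meta-Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li and Caramanis proved that iterative hard thresholding accurately estimates a sparse population minimizer from any gradient estimator satisfying their Robust Descent Condition (RDC). We prove this Meta-Theorem directly from the definitions. The error after one iteration is a sum of three vectors, which come from the exact gradient step, the gradient estimator and the thresholding. Pairing each with the error itself, and counting coordinates in the last, gives a linear recursion. No sharp bound on the thresholding operator is needed, and no quadratic inequality is solved. The algorithm is unchanged and the constants improve. We also rederive the guarantees for sparse linear and logistic regression under arbitrary corruption and heavy tails.

## 1 Introduction

Iterative Hard Thresholding (IHT) [BD09, JTK14] fits a sparse model by alternating a gradient step with the deletion of all but the $k'$ largest coordinates. With corrupted or heavy-tailed data the empirical gradient is unreliable, and a robust estimate takes its place. When the dimension exceeds the sample size, that estimate can be trusted only along sparse directions.

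Liu, Li and Caramanis [LLC19] formalized this requirement as the $(\alpha,\psi)$-Robust Descent Condition. Their main result, the Meta-Theorem [LLC19, Theorem 3.1], concerns a $\mu$-strongly convex, $L$-smooth risk with condition number $\rho=L/\mu$ and a $k$-sparse minimizer $\beta^*$. It states that if $k'=4\rho^2k$ and $\alpha\le\mu/32$, then IHT reaches error $O(\psi/\mu)$ in $O(\rho\log(\mu\|\beta^*\|/\psi))$ iterations.

The difficulty is that thresholding can move a point away from $\beta^*$, while a gradient step gains only a factor $1-1/\rho$. The analyses known to us for general $\rho$ go through a separate extremal inequality for the thresholding operator. We show that a crude count is enough. Thresholding deletes at most $k$ coordinates of the true support, and it keeps many more spurious coordinates that are at least as large. The damage is therefore a small fraction of the new error, and can be moved to the left-hand side.

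**Main Contributions.**

1. We give a self-contained proof of the Meta-Theorem, consisting of one identity and a bound on each of its three terms (Appendix B.1). It uses no auxiliary lemma and can be read independently of Section 4 and Appendix A.

2. The proof gives a more general statement (Theorem 3.1). Linear convergence to error $\psi/\gamma$ holds whenever the margin $\gamma=\mu-\alpha-L\sqrt{k/k'}$ is positive. Thus thresholding costs no more than adding $L\sqrt{k/k'}$ to the parameter $\alpha$ of the RDC.

3. We include short derivations of the regression guarantees of [LLC19] for the trimmed and median-of-means (MOM) gradient estimators (Section 4).

For example, take $k'=4\rho^2k$. The proof in [LLC19] assumes $\alpha\le\mu/32$ and bounds the error after $T$ iterations by $(1-\frac1{8\rho})^T\|\beta^*\|+32\psi/\mu$. Ours assumes $\alpha\le\mu/4$ and gives $(1-\frac1{4\rho})^T\|\beta^*\|+4\psi/\mu$.

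### Related work

**Proofs by relative concavity.** Liu and Barber [LB20, Lemma 1] computed the exact "relative concavity" of hard thresholding, which is $\frac12\sqrt{k/k'}$. The proof in [LLC19] inserts this value into a comparison of objective values, obtains a quadratic inequality for the new error, and estimates its root. The factor $\frac12$ matters there: without it, that recursion does not contract at $k'=4\rho^2k$.

**Proofs by near non-expansiveness.** The shortest other route we know starts from a bound
$$\|P_{k'}(z)-\beta^*\|\le\big(1+O(\sqrt{k/k'})\big)\|z-\beta^*\|.$$
Such bounds appear in [LAL+16, Lemma 3.3] and [SL18, Theorem 1]. The latter is proved by splitting the coordinates into four blocks, optimizing over $\beta^*$ and solving a quadratic inequality. They can also be deduced from [JTK14, Lemma 1], or from relative concavity as in [QM25].

To use such a bound, one restricts all vectors to a union of supports, checks that this does not change the thresholded vector, and bounds the restricted gradient error in norm. Zhou, Zhang, Zhang and Wang [ZZZW26] analyze robust IHT in this way. Our proof needs neither the expansion bound nor the restriction, and it tests the RDC in a single direction per iteration. The general framework of [CM26, Theorem 2.1] requires the gradient step to contract by a factor below $1/2$, so it does not cover large $\rho$.

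**Ideas we borrow.** Comparing the thresholding term with the squared new error is the viewpoint of [LB20], and our inequality (6) is their bound weakened by a factor of two. The comparison of kept and deleted coordinates occurs in [JTK14, SL18]. Pairing with the new error and cancelling its norm is familiar from restricted isometry analyses [Fou11]. Contraction of the exact gradient step is classical [Nes04]. Our contribution is an arrangement of these ideas in which the extremal lemmas are unnecessary.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $v_S$ for the restriction of $v$ to the coordinates in $S$. The operator $P_{k'}$ keeps $k'$ entries of largest magnitude, with ties broken arbitrarily, and sets the others to zero. It is the identity if $k'\ge d$. The set $B$ is a closed Euclidean ball about the origin, possibly all of $\mathbb R^d$, and $\Pi_B$ is the projection onto it. Our $\mu$ and $L$ are $\mu_\alpha$ and $\mu_L$ in [LLC19].

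## 2 Problem formulation

Let $\ell$ be a convex differentiable loss. Write $f(\beta)=\mathbb E\,\ell(\beta;Z)$ for the population risk and $G=\nabla f$ for its gradient. The two sampling models below are used only in the applications.

**Definition 2.1 ($\epsilon$-corrupted samples).** A batch of $n$ samples is $\epsilon$-corrupted if it results from $n$ i.i.d. authentic samples after an adversary replaces at most $\epsilon n$ of them.

**Definition 2.2 (heavy-tailed samples).** A covariate vector $x$ with $\Sigma=\mathbb E\,xx^\top$ has bounded fourth moments if, for a constant $K$ and all $w$, we have $(\mathbb E\langle w,x\rangle^4)^{1/4}\le K(w^\top\Sigma w)^{1/2}$.

**Definition 2.3 (strong convexity/smoothness).** The risk is $\mu$-strongly convex and $L$-smooth, where $0<\mu\le L$, if for all $\beta_1,\beta_2$,
$$
\frac\mu2\|\beta_1-\beta_2\|^2\le f(\beta_1)-f(\beta_2)-\langle G(\beta_2),\beta_1-\beta_2\rangle\le\frac L2\|\beta_1-\beta_2\|^2. \tag{1}
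$$

The target $\beta^*\in B$ is a $k$-sparse minimizer of $f$, so $G(\beta^*)=0$. Targets that are optimal only among $k$-sparse vectors are treated after Theorem 3.1.

## 3 Sparse estimation via Robust Hard Thresholding

We recall the algorithm and the condition introduced in [LLC19].

> **Algorithm 1: Robust Hard Thresholding**
>
> **Input:** $T$ batches of $n$ samples, a gradient estimator $\widehat G$, a sparsity level $k'$ and a step size $\eta$.
>
> Set $\beta^0=0$. For $t=0,\dots,T-1$, compute $\widehat G^t=\widehat G(\beta^t)$ from batch $t$, and set
> $$\bar\beta^{t+1}=P_{k'}\big(\beta^t-\eta\widehat G^t\big),\qquad \beta^{t+1}=\Pi_B\big(\bar\beta^{t+1}\big).$$
> **Output:** $\widehat\beta=\beta^T$.

Since $\Pi_B$ only rescales a vector, all iterates are $k'$-sparse.

### Robust Descent Condition

**Definition 3.1 ($(\alpha,\psi)$-RDC).** Let $\alpha,\psi\ge0$. The estimator $\widehat G$ satisfies the RDC if, for $k'$-sparse $\beta$ and $\widetilde\beta$,
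$$
\big|\langle\widehat G(\beta)-G(\beta),\widetilde\beta-\beta^*\rangle\big|\le\big(\alpha\|\beta-\beta^*\|+\psi\big)\|\widetilde\beta-\beta^*\|. \tag{2}
$$

We use (2) only at the pairs $(\beta,\widetilde\beta)=(\beta^t,\bar\beta^{t+1})$.

**Theorem 3.1 (Meta-Theorem).** *Let $f$ satisfy Definition 2.3, let the gradient estimates satisfy the $(\alpha,\psi)$-RDC, and suppose that*
$$\gamma:=\mu-\alpha-L\sqrt{k/k'}>0.$$
*Then for every $T$, Algorithm 1 with $\eta=1/L$ satisfies*
$$
\|\widehat\beta-\beta^*\|\le\Big(1-\frac\gamma L\Big)^T\|\beta^*\|+\frac\psi\gamma. \tag{3}
$$
*In particular, if $k'\ge4\rho^2k$, $\alpha\le\mu/4$ and $\psi>0$, then $\|\widehat\beta-\beta^*\|\le5\psi/\mu$ for all $T\ge4\rho\log(\mu\|\beta^*\|/\psi)$.*

The last sentence contains [LLC19, Theorem 3.1]. The proof is in Appendix B.1.

A crude bound on thresholding suffices because we use the full contraction factor $1-1/\rho$ of the gradient step. The argument of [LLC19] bounds the excess risk below by zero, which leaves only $\sqrt{1-1/\rho}$. We bound it below by strong convexity, at a test point exactly as far from $\beta^*$ as the current iterate. This doubles the margin and also makes the recursion linear.

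**Misspecified targets.** In [LLC19], $\beta^*$ is introduced as the best $k$-sparse vector, but the proof uses $f(\bar\beta)\ge f(\beta^*)$ for $k'$-sparse $\bar\beta$. Since $k'>k$, this property makes $\beta^*$ optimal along every coordinate line. It is therefore equivalent to our assumption $G(\beta^*)=0$.

Without this assumption the stated bound is false. Take $k=1$, $k'=4$, $B=\mathbb R^4$, exact gradients, and $f(\beta)=\frac12\|\beta-b\|^2$ with $b=(2,1,0,0)$. The RDC holds for every $\psi>0$. Yet $\beta^t=b$ for all $t\ge1$, and $b$ is at distance $1$ from the best $1$-sparse vector.

For an arbitrary $k$-sparse $\beta^*\in B$, the bound (3) holds with $\psi$ replaced by
$$\psi+\sqrt{k+k'}\,\|G(\beta^*)\|_\infty .$$
To see this, apply Theorem 3.1 to $f(\beta)-\langle G(\beta^*),\beta\rangle$. This function satisfies (1) and is minimized at $\beta^*$. By Hölder's inequality, the same estimates $\widehat G^t$ satisfy its RDC with the enlarged $\psi$.

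**Strong convexity on $B$ only.** The logistic risk is strongly convex only on bounded sets. Changing two lines of the proof covers this case (Appendix B.2).

**Proposition 3.1.** *In the setting of Theorem 3.1, assume the lower bound in (1) only for $\beta_1,\beta_2\in B$. Then (3) holds with $\gamma=\frac12(\mu-L\sqrt{k/k'})-\alpha$, provided this number is positive. For $k'\ge4\rho^2k$ and $\alpha\le\mu/32$, it is at least $7\mu/32$.*

## 4 Applications: Using the RDC and Algorithm 1

### 4.1 Gradient estimation

**Definition 4.1.** Both estimators act separately on each coordinate of the $n$ sample gradients.

- The **trimmed gradient estimator** discards the $b$ largest and $b$ smallest values and averages the rest. Here $b=\lfloor c_0\epsilon n\rfloor<n/2$ for a constant $c_0\ge1$.
- The **MOM gradient estimator** returns the median of the means of $m$ equal blocks, where $4\log d\le m=O(\log d)$ and $m$ divides $n$.

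### 4.2 Statistical guarantees

As in [LLC19], we assume $\Sigma_{jj}\le1$ and $L\ge1$, and we take $k'=\lceil4\rho^2k\rceil$ and $\eta=1/L$. The authentic samples of each batch are independent of the batches observed earlier. Throughout, $d\ge2$ and $n\ge\log d$.

**Model 4.1 (sparse linear regression).** Here $y=x^\top\beta^*+\xi$, where $\xi$ is independent of $x$ and has mean $0$ and variance $\sigma^2$. The loss is $\frac12(y-x^\top\beta)^2$, and $\mu I\preceq\Sigma\preceq LI$.

**Model 4.2 (sparse logistic regression).** Here $y\in\{-1,1\}$ and $\Pr(y\mid x)=1/(1+e^{-yx^\top\beta^*})$. The loss is $\log(1+e^{-yx^\top\beta})$. The risk is $L$-smooth, and is $\mu$-strongly convex on $B$. In this model we put $\sigma=1$.

We call the authentic samples sub-Gaussian if $\|\langle w,x\rangle\|_{\psi_2}\le K(w^\top\Sigma w)^{1/2}$ for all $w$ and, in Model 4.1, $\|\xi\|_{\psi_2}\le K\sigma$. The constants $C,c>0$ depend only on $K$ and the constants in Definition 4.1.

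**Corollary 4.1 (arbitrary corruption).** *Let each batch consist of $\epsilon$-corrupted sub-Gaussian samples from Model 4.1 or 4.2. In Model 4.1, assume $n\ge C\rho^4k\log d$ and $\epsilon\le c/(\rho^2\sqrt k\log(nd))$. With the trimmed gradient estimator, with probability at least $1-Td^{-3}$,*
$$
\|\widehat\beta-\beta^*\|\le e^{-T/(5\rho)}\|\beta^*\|+C\rho^2\sigma\Big(\epsilon\sqrt k\log(nd)+\sqrt{\frac{k\log d}n}\Big).
$$

**Corollary 4.2 (heavy tails).** *Let each batch consist of i.i.d. samples from Model 4.1 or 4.2 whose covariates have bounded fourth moments. In Model 4.1, assume $n\ge C\rho^4k\log d$. With the MOM gradient estimator, with probability at least $1-Td^{-3}$,*
$$
\|\widehat\beta-\beta^*\|\le e^{-T/(5\rho)}\|\beta^*\|+C\rho^2\sigma\sqrt{\frac{k\log d}n}.
$$

These recover the rates of [LLC19, Corollaries 4.1–4.4]. In the heavy-tailed case, $\rho^4$ and $\rho^2$ replace the factors $\rho^6$ and $\rho^{5/2}$ stated there.

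## References

[BD09] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis* 27, 2009.

[CM26] J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120, 2026.

[Fou11] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis* 49, 2011.

[HS16] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR* 17, 2016.

[JTK14] P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

[LAL+16] X. Li, R. Arora, H. Liu, J. Haupt and T. Zhao. Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711, 2016.

[LB20] H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference* 9, 2020. arXiv:1804.08841.

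[LLC19] L. Liu, T. Li and C. Caramanis. High dimensional robust M-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237, 2019.

[Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[QM25] T. Qiao and M. Maros. Sparse Polyak with optimal thresholding operators for high-dimensional M-estimation. arXiv:2511.18167, 2025.

[SL18] J. Shen and P. Li. A tight bound of hard thresholding. *JMLR* 18, 2018. arXiv:1605.01656.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[YCRB18] D. Yin, Y. Chen, K. Ramchandran and P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*, 2018.

[ZZZW26] K. Zhou, X. Zhang, W. Zhang and D. Wang. Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669, 2026.

## Appendix A: Proofs for the two gradient estimators

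This appendix is used only for the corollaries. Put $s(\beta)=\sqrt L\,\|\beta-\beta^*\|+\sigma$ in Model 4.1 and $s(\beta)=1$ in Model 4.2. Put
$$\delta=\epsilon\log(nd)+\sqrt{(\log d)/n},$$
with $\epsilon=0$ in the heavy-tailed case.

**Proposition A.1.** *Fix $\beta$. For the samples and estimator of either corollary, $\|\widehat G(\beta)-G(\beta)\|_\infty\le Cs(\beta)\delta$ with probability at least $1-d^{-3}$.*

*Proof.* By a union bound, it suffices to treat one coordinate $j$ with failure probability $d^{-4}$. In Model 4.1, this coordinate of an authentic gradient is $x_j(x^\top(\beta-\beta^*)-\xi)$. In Model 4.2, its magnitude is at most $|x_j|$. Let $X_1,\dots,X_n$ be its authentic values minus $G_j(\beta)$. Both estimators commute with this translation.

*MOM estimator.* We use the standard argument, as in [HS16]. By Cauchy–Schwarz and Definition 2.2, the standard deviation of $X_i$ is at most $\nu=Cs(\beta)$. By Chebyshev's inequality, a block mean exceeds $2e\nu\sqrt{m/n}$ in magnitude with probability at most $(2e)^{-2}$. The median does so only if at least half of the block means do. This has probability at most $2^m(2e)^{-m}\le d^{-4}$.

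*Trimmed estimator.* Let $M=\max_i|X_i|$, let $\bar X$ be the mean of the $X_i$, and let $a$ be the trimmed mean of the corrupted list. At most $b$ values are corrupted, so every value that survives trimming lies in $[-M,M]$, as observed in [YCRB18, LLC19]. Overwrite each discarded value with $a$. The resulting list has mean $a$, lies in $[-M,M]$, and differs from $(X_i)$ in at most $3b$ positions. Hence
$$|a|\le|\bar X|+6bM/n\le|\bar X|+6c_0\epsilon M .$$

The inequality $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$ and centering give $\|X_i\|_{\psi_1}\le\nu=Cs(\beta)$. The sub-exponential tail bound and Bernstein's inequality [Ver18, Sections 2.7–2.8] then give, for $\lambda>0$,
$$\Pr(M>\lambda\nu)\le2ne^{-\lambda},\qquad\Pr(|\bar X|>\lambda\nu)\le2e^{-cn\min(\lambda,\lambda^2)}.$$
So with probability at least $1-d^{-4}$, both $M\le C\nu\log(nd)$ and $|\bar X|\le C\nu\sqrt{(\log d)/n}$. ∎

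## Appendix B: Proofs for Robust Hard Thresholding

### B.1 The Meta-Theorem

*Proof of Theorem 3.1.* Let $\theta=\sqrt{k/k'}$, which is less than $1$ because $\gamma>0$. Fix $t$, and write
$$g=G(\beta^t),\qquad z=\beta^t-\eta\widehat G^t,\qquad u=\beta^t-\beta^*,\qquad v=P_{k'}(z)-\beta^*,\qquad r=P_{k'}(z)-z.$$
Then $v=(u-\eta g)+\eta(g-\widehat G^t)+r$, so
$$
\|v\|^2=\underbrace{\langle u-\eta g,v\rangle}_{T_1}+\underbrace{\eta\langle g-\widehat G^t,v\rangle}_{T_2}+\underbrace{\langle r,v\rangle}_{T_3}. \tag{4}
$$

*The gradient step.* For any $w$, we have
$$
\frac\mu2\|w\|^2\overset{(i)}{\le} f(\beta^*+w)-f(\beta^*)\overset{(ii)}{\le}\langle g,w\rangle+\frac L2\|w-u\|^2-\frac\mu2\|u\|^2, \tag{5}
$$
where (i) is (1) with $\beta_2=\beta^*$, and (ii) applies (1) with $\beta_2=\beta^t$ to both function values. If $\|w\|=\|u\|$, then (5) reads $\langle Lu-g,w\rangle\le(L-\mu)\|u\|\|w\|$. Taking $w$ in the direction of $v$ gives
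$$T_1\le(1-\eta\mu)\|u\|\|v\|.$$
(If $u=0$ or $v=0$, both sides vanish.)

*The gradient estimator.* By the RDC,
$$T_2\le\eta(\alpha\|u\|+\psi)\|v\|.$$

*The thresholding.* If $r=0$, then $T_3=0$. Otherwise, say that $j$ of the $k'$ kept coordinates lie in the support of $\beta^*$. On the other $k'-j$ kept coordinates, $|v_i|=|z_i|\ge\|r\|_\infty$, so $\sqrt{k'-j}\,\|r\|_\infty\le\|v\|$. The product $r_iv_i$ can be nonzero only on deleted coordinates in the support of $\beta^*$, and there are at most $k-j\le\theta^2(k'-j)$ of these. By Cauchy–Schwarz,
$$
T_3\le\sqrt{k-j}\,\|r\|_\infty\|v\|\le\theta\|v\|^2. \tag{6}
$$

*The recursion.* Substitute the three bounds into (4) and cancel $\|v\|$:
$$
(1-\theta)\|v\|\le(1-\eta\mu+\eta\alpha)\|u\|+\eta\psi=(1-\theta-\eta\gamma)\|u\|+\eta\psi.
$$
This also holds when $v=0$. Put $q=\eta\gamma/(1-\theta)$, which lies in $[\gamma/L,1]$. Projection onto $B$ does not increase the distance to $\beta^*\in B$, so
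$$
\|\beta^{t+1}-\beta^*\|\le\|v\|\le(1-q)\|\beta^t-\beta^*\|+q\,\frac\psi\gamma .
$$
Induction from $\beta^0=0$ gives (3).

Finally, $k'\ge4\rho^2k$ and $\alpha\le\mu/4$ imply $\gamma\ge\mu/4$. The right side of (3) is then at most $e^{-T/(4\rho)}\|\beta^*\|+4\psi/\mu$, which gives the last claim. ∎

### B.2 Strong convexity on $B$ only

*Proof of Proposition 3.1.* Since $\beta^t,\beta^*\in B$, inequality (ii) of (5) still holds. Its left side is nonnegative because $\beta^*$ minimizes $f$. Taking $w=u-\eta g$ gives $\|u-\eta g\|^2\le(1-\eta\mu)\|u\|^2$, and hence
$$T_1\le(1-\eta\mu/2)\|u\|\|v\|.$$

Let $S$ be the set of kept coordinates. In the derivation of (6), one factor $\|v\|$ involves only coordinates in $S$, and the other only coordinates outside $S$. Therefore
$$T_3\le\theta\|v_S\|\|v_{S^c}\|\le\frac\theta2\|v\|^2,$$
which is the sharp bound of [LB20]. The recursion now runs with $\mu/2$ and $\theta/2$ in place of $\mu$ and $\theta$. ∎

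### B.3 Sparse linear and logistic regression

*Proof of Corollaries 4.1 and 4.2.* Apply Proposition A.1 at each $\beta^t$, conditionally on the earlier batches. With probability at least $1-Td^{-3}$, its conclusion holds at every iteration. The vector $v=\bar\beta^{t+1}-\beta^*$ has at most $k+k'\le6\rho^2k$ nonzero entries, so
$$
|\langle\widehat G^t-G(\beta^t),v\rangle|\le Cs(\beta^t)\,\delta\,\|v\|_1\le C'\rho\sqrt k\,\delta\,s(\beta^t)\|v\|.
$$
This is (2) with $\psi=C'\rho\sigma\sqrt k\,\delta$.

In Model 4.2 we have $\alpha=0$. In Model 4.1 we have $\alpha=C'\rho\sqrt{kL}\,\delta$. Since $\sqrt L\le L=\rho\mu$, the conditions on $n$ and $\epsilon$ give $\alpha\le C'\rho^2\sqrt k\,\delta\,\mu\le\mu/4$.

Apply Theorem 3.1 in Model 4.1 and Proposition 3.1 in Model 4.2. In both cases $\gamma\ge\mu/5$. Since $1/\mu\le\rho$, the bound (3) is at most $e^{-T/(5\rho)}\|\beta^*\|+5C'\rho^2\sigma\sqrt k\,\delta$. ∎
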